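# DESCENT WITHOUT TUNNELING: HOMOTOPICAL OBJECTIVES, QUADRIC LEVEL SETS, AND RAYLEIGH FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A descent step is homotopical if the objective does not exceed its initial value anywhere along the step. This property keeps line-search methods such as the Frank–Wolfe variants near a strict local minimizer. We ask for which objectives every descent step is homotopical. On $\mathbb R^n$ we answer the question for all continuous functions. Within a band of levels the objective is a Rayleigh functional, so that its sublevel sets are bounded by quadrics. Outside the band, its sublevel or superlevel sets are projectively convex. We deduce a complete list of the homotopical polynomials, and show that recognizing them is easy in odd degree and NP-hard in degree four. On a simplex of dimension at least three, a single nondegenerate interior saddle point forces a band of quadric level sets across the whole simplex. A homotopical polynomial with such a point is a monotone function of a quadratic, and a homotopical rational objective with such a point is a function of a ratio of two quadratics.

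**Key words.** line search, Frank–Wolfe variants, generalized convexity, Rayleigh functional, standard quadratic optimization

**AMS subject classifications.** 90C26, 26B25, 52A30, 65K05

## 1. Introduction.

Frank–Wolfe methods with exact or Armijo line search can take long steps from nearly stationary points. On a nonconvex problem, such a step may tunnel through a ridge, so a strict local minimizer need not attract the iterates that start near it. Bomze, Rinaldi, and Rota Bulò [4] rule this out by assuming that the objective is concave or strictly convex along every line. They point out that their attraction theorem [4, Theorem 4.3] uses only one consequence of this assumption: the iteration is *homotopical*, meaning that $f\le f(x^k)$ between $x^k$ and $x^{k+1}$. It is then natural to ask for which objectives *every* descent step is homotopical. For such objectives the attraction argument works on every polytope, however the directions and step sizes are chosen.

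Other analyses restrict the steps instead of the objective. The classical capture theorem bounds their length [2], and later work on Frank–Wolfe variants uses step-size conditions involving a Lipschitz constant [5, 14]. The closest results we know of are geometric. Subsets of projective space that meet every line in a connected set were studied by Kneser [10], de Groot and de Vries [7], and Marchaud [12]. The alternative between convex bodies and ruled quadrics goes back to Kneser and Marchaud, and appears for hypersurfaces of order two in [3, 11] and for quadratic sets in [6]. Our Proposition A.1 is a version of this classical alternative, proved in the form we need. Its local counterpart, Proposition A.2, rests on the classical fact that doubly ruled surfaces are quadrics, and is related to the Maschke–Pick–Berwald theorem [13].

Here we characterize the continuous homotopical functions on $\mathbb R^n$. Apart from projectively convex parts at low and high levels, they are Rayleigh functionals, which originate in the theory of nonlinear eigenvalue problems [8]. We then show that a homotopical polynomial is quasiconvex, quasiconcave, a monotone function of a quadratic, or a member of an explicit family in two variables. On a simplex the projective theorems do not apply, since only part of each line is feasible. We prove that an interior saddle point restores the rigidity. We are not aware of an earlier characterization of homotopical objectives in either setting.

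The class is considerably larger than the one in [4], as it contains all Rayleigh quotients. Yet among polynomials with a nondegenerate interior saddle point, on a simplex with at least four vertices, it contains only monotone rescalings of standard quadratic problems. For polynomials of this kind that are not functions of a quadratic, we show that the attraction property itself fails on some segment.

Section 2 reformulates the property without derivatives. Section 3 treats objectives on the whole space, and section 4 treats the simplex and other convex domains. Section 5 concludes. The geometric and algebraic tools are proved in the appendix.

## 2. Preliminary analysis of homotopical steps.

Throughout, $\Omega\subseteq\mathbb R^n$ is open and convex, $f:\Omega\to\mathbb R$ is continuous and nonconstant, and $J=(\inf f,\sup f)$. We write $\hat x=(1,x)\in\mathbb R^{n+1}$. A *quadratic* is a polynomial $q(x)=\hat x^\top T\hat x$ with $T$ symmetric, and its *rank* is that of $T$. The *trace* of a set $C\subseteq\mathbb R^{n+1}$ is $\operatorname{tr}C=\{x:\hat x\in C\}$.

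DEFINITION 2.1. *Let $f\in C^1(\Omega)$. A step from $x$ to $y$ is a* descent step *if $\nabla f(x)^\top(y-x)<0$ and $f(y)<f(x)$. We call $f$* homotopical *if $f\le f(x)$ on $[x,y]$ for every descent step in $\Omega$.*

A *zigzag* consists of four distinct points $x^1,x^2,x^3,x^4\in\Omega$, in this order on a line, with
$$\max\{f(x^2),f(x^4)\}<\min\{f(x^1),f(x^3)\}.\tag{2.1}$$

PROPOSITION 2.2. *A function $f\in C^1(\Omega)$ is homotopical if and only if it has no zigzag.*

*Proof.* Suppose a descent step from $x$ to $y$ passes a point $z$ with $f(z)>f(x)$. Then $x,x',z,y$ is a zigzag for $x'\in(x,z)$ close to $x$.

Conversely, given a zigzag, choose $\alpha<\beta$ strictly between the two sides of (2.1). On some subsegment of $[x^1,x^2]$, the function goes from $\beta$ to $\alpha$ and stays in $[\alpha,\beta]$. By the mean value theorem, this subsegment contains an $x$ with $\nabla f(x)^\top(x^4-x)<0$. The descent step from $x$ to $x^4$ passes $x^3$, and $f(x^3)>f(x)$. ∎

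Accordingly, we call a continuous function homotopical if it has no zigzag. The class contains all quasiconvex functions and all functions that are convex or concave on each line. It is closed under $f\mapsto g\circ f$ for continuous monotone $g$, and in particular under $f\mapsto -f$.

Call a set *linearly connected* if no four points, in order on a line, alternate between the set and its complement in $\Omega$. Then $f$ is homotopical if and only if all sets $\{f<c\}$ are linearly connected. Finitely many levels may be ignored in this test, since (2.1) is strict.

There are two basic examples. The first is $\{q<0\}$ for a quadratic $q$. The second is a *projectively convex* set, that is, a set $\operatorname{tr}(K\cup-K)$ for a convex cone $K$. Indeed, let $x^1,\dots,x^4$ be in order on a line, with $\hat x^1\in K$. If $\hat x^3\in K$, then $\hat x^2\in K$. If $\hat x^3\in-K$, then $\hat x^4\in-K$.

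DEFINITION 2.3. *We call $f$ a* Rayleigh functional on the band *$I\subseteq\mathbb R$ if there are symmetric matrices $T(c)$ with*
$$\{f<c\}=\{x\in\Omega:\hat x^\top T(c)\hat x<0\}\quad\text{for all }c\in I.$$

For instance, let $T(c)=T_0-cT_1-c^3T_2$ with $T_1\succ0$ and $T_2\succeq0$. The unique root $c=f(x)$ of $\hat x^\top T(c)\hat x=0$ is an analytic homotopical function on $\mathbb R^n$. For $T_2=0$ it is a Rayleigh quotient.

Some of our results need to exclude only special zigzags. A *trap* is a zigzag with $f(x^4)<\min_{[x^1,x^3]}f$. Traps destroy the attraction property for the algorithms of [4].

OBSERVATION 2.4. *Let $f$ be real analytic with a trap, and minimize it over $[x^1,x^4]$. This problem has a strict local minimizer $p$, isolated among its stationary points, with the following property. From some starting points arbitrarily close to $p$, neither the away-step nor the pairwise Frank–Wolfe method with exact line search converges to $p$.*

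*Proof.* Let $p$ minimize $f$ on $[x^1,x^3]$. It is not an endpoint, and by analyticity it is strict and isolated among the stationary points. At $x\in(x^1,p)$ close to $p$, both methods search the segment $[x,x^4]$. They reach a value of at most $f(x^4)<f(p)$. ∎

## 3. Objectives on the whole space.

In this section $\Omega=\mathbb R^n$. For $C\subseteq\mathbb R^{n+1}$, a *$C$-plane* is a two-dimensional linear subspace contained in $C\cup\{0\}$. The *exterior* of a set is the complement of its closure.

### 3.1. Continuous objectives.

THEOREM 3.1. *A continuous nonconstant $f:\mathbb R^n\to\mathbb R$ is homotopical if and only if there are $c_-\le c_+$ in $[\inf f,\sup f]$ such that*

(a) *$\{f<c\}$ is projectively convex for all $c\in J$ with $c<c_-$;*

(b) *$f$ is a Rayleigh functional on the band $(c_-,c_+)$, and each $T(c)$ has at least two positive and two negative eigenvalues;*

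(c) *$\{f\ge c\}$ is projectively convex for all $c\in J$ with $c>c_+$.*

*Proof.* Sufficiency follows from section 2. For necessity, fix $c\in J$ and put $L=\{f<c\}$ and $M=\{f\ge c\}$. Both $L$ and $\operatorname{int}M$ are nonempty.

First, $M$ is the closure of its interior. Otherwise a ball centered at some $m\in M$ misses $\operatorname{int}M$, so $L\cap(2m-L)$ is dense in this ball. We can then choose $v$ such that $m\pm v$ lie in $L$ and in the ball, and $m+tv\in\operatorname{int}M$ for some $t>1$. The points $m-v,\ m,\ m+v,\ m+tv$ alternate between $L$ and $M$, which is impossible.

The sets $\{t\hat x:t\ne0,\ x\in L\}$ and $\{t\hat x:t\neq0,\ x\in\operatorname{int}M\}$ are open and disjoint, and their union is dense. Let $A_c$ and $B_c$ be their respective exteriors. Then each of $A_c,B_c$ is the exterior of the other, and
$$\operatorname{tr}A_c=\operatorname{int}M,\qquad \operatorname{tr}B_c=L.$$

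We check condition (A.1) for $A_c$; the argument for $B_c$ is the same. If it fails, there are independent $a,a'\in A_c$ and points $b\in(a,a')$, $b'\in(a',-a)$ in the closure of $B_c$. A linear map close to the identity moves $b,b'$ into $B_c$, keeps $a,a'$ in $A_c$, and makes all four first coordinates nonzero. The four vectors represent points in alternating cyclic order on a projective line. Dividing by the first coordinates gives four collinear points that alternate between $M$ and $L$, a contradiction.

Thus Proposition A.1 applies. As $c$ increases, $B_c$ grows and $A_c$ shrinks. Let $c_-$ be the infimum of the $c\in J$ for which a $B_c$-plane exists, or $\sup f$ if there is no such $c$. Let $c_+$ be the supremum of $c_-$ and all $c\in J$ for which an $A_c$-plane exists. Proposition A.1(b) gives (b). Proposition A.1(a) gives (a), and also (c), because $M$ is the trace of the closure of $A_c$. ∎

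The convex parts need not be bounded by quadrics, even when the band is nonempty. If a sublevel set of a Rayleigh quotient is an ellipsoid, we may replace the function inside it by any continuous quasiconvex function with the same boundary value.

### 3.2. Polynomial objectives.

For polynomials the three regimes reduce to a short list.

THEOREM 3.2. *A nonconstant polynomial $f$ is homotopical on $\mathbb R^n$ if and only if one of the following holds:*

(a) *$f$ is quasiconvex or quasiconcave;*

(b) *$f=g\circ q$, where $q$ has degree two and $g$ is a polynomial that is monotone on $\mathbb R$;*

(c) *up to an invertible affine change of variables and an additive constant, $f(x)=p(x_1,x_2)$, where $x_1x_2\,p\ge0$, and $p$ is quasiconcave on each open quadrant with $x_1x_2>0$ and quasiconvex on each of the other two.*

*Proof.* Types (a) and (b) are homotopical by section 2. Consider type (c) and a level $c>0$. Since $p$ vanishes on the axes, $\{p\ge c\}$ is the union of two closed convex sets in opposite open quadrants. In these quadrants $p\to+\infty$ along a dense set of rays. Hence the recession cone of each piece contains its quadrant.

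Let $x^1,\dots,x^4$ be in order on a line, with $x^1,x^3\in\{p\ge c\}$. If they lie in the same piece, so does $x^2$. Otherwise $x^3-x^1$ is a recession direction of the piece containing $x^3$, and $x^4$ lies in that piece. Negative levels are symmetric, so $p$ has no zigzag.

Conversely, let $f$ be homotopical. We keep the notation of the previous proof. If $c_-<c_+$, then for each $c$ in the band, $f-c$ vanishes on the zero set of a sign-changing quadratic of rank at least four. Proposition A.3 gives $f=g\circ q$, where $q$ is one of these quadratics. By eigenvalue interlacing, the quadratic part of $q$ is indefinite, so $q(\mathbb R^n)=\mathbb R$. Proposition A.4 now gives (b).

Next, a homotopical polynomial in one linear form is of type (a). Indeed, suppose a univariate polynomial tends to $+\infty$ at one end. Any three points violating quasiconvexity, together with a far point at that end, form a zigzag. The limit $-\infty$ is symmetric.

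It remains to treat $c_-=c_+=:c^*$. For $c\in J$ below $c^*$, write $B_c=K_c\cup-K_c$ as in Proposition A.1(a). The cones are connected, so we can choose signs such that $K_c$ increases with $c$. If $c^*>\inf f$, their union $K$ is an open convex cone with
$$K\cap-K=\emptyset,\qquad\operatorname{tr}(K\cup-K)=\{f<c^*\}.$$
Likewise, if $c^*<\sup f$, the sets $A_c$ with $c>c^*$ give cones $K'_c$ with union $K'$, and $\operatorname{tr}(K'\cup-K')=\{f>c^*\}$.

*Claim.* Let $\inf f<c^*<\infty$, and let $\ell$ be a linear form that is positive on $K$. If $\ell(\hat x)$ is constant along a line on which $f\le c^*$, then $f$ is constant on that line.

Otherwise $f(x\pm td)\to-\infty$ as $t\to\infty$, where $x+\mathbb Rd$ is the line. Take $c<f(x)$. For large $t$, the lifts of both points $x\pm td$ lie in $B_c$. They give the same value of $\ell$, so both lie in $K_c$ or both in $-K_c$. By convexity $f(x)<c$, a contradiction. This proves the claim. Its mirror image holds for $K'$ and lines on which $f\ge c^*$.

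*Case 1: $c^*\notin J$.* By symmetry, let $c^*=\sup f$. If $c^*$ is finite, the claim shows that $f$ is a polynomial in one linear form. If $c^*=\infty$, the connected set $\{\hat x:x\in\mathbb R^n\}$ lies in $K\cup-K$, hence in $K$, say. Then every $\{f<c\}=\operatorname{tr}K_c$ is convex. In both situations (a) holds.

*Case 2: $c^*\in J$.* The cone $K'$ is disjoint from $K$ and from $-K$. Separation gives linear forms $\ell_1,\ell_2$ that are positive on $K'$ and satisfy $\ell_1>0>\ell_2$ on $K$. Put $\lambda_i(x)=\ell_i(\hat x)$. Wherever $f\ne c^*$, the sign of $f-c^*$ is that of $\lambda_1\lambda_2$. By the claim and its mirror image, $f$ is constant along every line on which $\lambda_1$ and $\lambda_2$ are constant.

If the linear parts of $\lambda_1,\lambda_2$ are dependent, we again obtain (a). Otherwise take $\lambda_1,\lambda_2$ as the first two coordinates and put $p=f-c^*$. Each quadrant contains the trace of just one of the cones $\pm K,\pm K'$. Convexity of the traces of $\pm K_c$ and $\pm K'_c$ then gives (c). ∎

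We use three results of Ahmadi, Olshevsky, Parrilo, and Tsitsiklis [1]:

- A polynomial of odd degree is quasiconvex if and only if it equals $g(a^\top x)$ with $g$ monotone. For fixed odd degree, this can be tested in polynomial time.
- A form of even degree is quasiconvex if and only if it is convex.
- Deciding convexity of quartic forms is strongly NP-hard.

COROLLARY 3.3. *A polynomial of odd degree is homotopical on $\mathbb R^n$ if and only if it is a monotone function of a linear form. For rational coefficients, the property is decidable in polynomial time in each fixed odd degree, and is strongly NP-hard to decide in degree four.*

*Proof.* Types (b) and (c) have even degree, which settles the odd case. Given a quartic form $h$, let $f(x,y)=h(x)+y_1^4+y_2^4+y_3^4$. Its restriction to $x=0$ shows that $f$ is neither quasiconcave nor of type (c). Type (b) has degree congruent to $2$ modulo $4$. So $f$ is homotopical exactly when it is quasiconvex, that is, when $h$ is convex. ∎

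## 4. Objectives on the simplex.

Now let $\Omega$ be any open convex set, for example the relative interior of an $n$-dimensional simplex. We call $x$ *twisted* if $\nabla f(x)\ne0$ and $\nabla^2f(x)$ is indefinite on $\nabla f(x)^\perp$. A *nondegenerate saddle point* is a zero of $\nabla f$ at which the Hessian is nonsingular and indefinite.

### 4.1. Rigidity from a single saddle point.

By Proposition A.2, a level set of a homotopical function is a quadric near each twisted point. We show that for levels near a saddle value, one quadric describes the entire level set.

THEOREM 4.1. *Let $f\in C^2(\Omega)$ be homotopical, and let $p$ be a nondegenerate saddle point whose Hessian has at least two positive eigenvalues. Then there are $\delta>0$ and symmetric matrices $T(c)$ with*
$$\operatorname{sign}(f(x)-c)=\operatorname{sign}\big(\hat x^\top T(c)\hat x\big)\quad\text{for all }x\in\Omega,\ \ f(p)<c<f(p)+\delta.$$
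*If there are at least two negative eigenvalues, the same holds for a band below $f(p)$. Thus, for $n\ge3$, every nondegenerate saddle point makes $f$ a Rayleigh functional on a nonempty band.*

*Proof.* It suffices to prove the first statement. We may assume $p=0$, $f(0)=0$, and that the quadratic Taylor term is $Q(x)=\|x_+\|^2-\|x_-\|^2$, with $\dim x_+\ge2$ and $\dim x_-\ge1$. As $c\downarrow0$, the homotopical functions $f_c(y)=f(\sqrt c\,y)/c-1$ converge to $Q-1$ in $C^2$ on compact sets. We must find a quadratic with the same sign as $f_c$.

*Step 1: inside the ball $D=\{\|y\|<2\}$.* The hypersurface $\{Q=1\}$ is transversal to $\partial D$, and its part $Z_0$ in $D$ is connected. Hence every function sufficiently $C^1$-close to $Q-1$ has, as its zero set in $D$, a connected hypersurface close to $Z_0$. On each tangent space of $\{Q=1\}$, the form $Q$ has signature $(\dim x_+-1,\dim x_-)$. So for small $c$, the set $Z_c=\{f_c=0\}\cap D$ is connected and consists of twisted points.

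The local quadratics of Proposition A.2 are unique up to a factor. By connectedness, $Z_c$ is an open subset of the zero set of a single quadratic $q_c$. Scale its coefficient vector to have the norm of that of $Q-1$. Every limit of the $q_c$ vanishes on $Z_0$, so signs can be chosen such that $q_c\to Q-1$.

For small $c$, the zero set of $q_c$ in $D$ is therefore connected. It contains $Z_c$ as an open and closed subset, so it equals $Z_c$. Along $Z_c$, both $\nabla f_c$ and $\nabla q_c$ are close to $\nabla Q$. Hence $f_c$ and $q_c$ have the same sign throughout $D$.

*Step 2: outside $D$.* Let $z$ be in the domain of $f_c$, with $\|z\|\ge2$ and $q_c(z)\ne0$. Write $q_c(y)=\hat y^\top T_c\hat y$ and $\beta(u)=\hat u^\top T_c\hat z$. Uniformly in $z$ and in $u\in D$, as $c\downarrow0$,
$$\frac{\beta(u)}{\|z\|}-\frac{u_+^\top z_+-u_-^\top z_--1}{\|z\|}\longrightarrow0.$$
Choose $u\in Z_0$ with $\|u_+\|=\sqrt2$ and $\|u_-\|=1$, aligned with $z_+$ and $-z_-$, respectively. The second fraction is at least $1/2$ at $u$ and at most $-1$ at $-u$. So for all $c$ below a threshold independent of $z$, the affine function $\beta$ changes sign on $Z_c$. It therefore has a zero $u^0\in Z_c$.

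No open part of $Z_c$ is flat, so there are $u'\in Z_c$ arbitrarily close to $u^0$ with $\beta(u')\ne0$. We have
$$q_c\big(u'+t(z-u')\big)=2t(1-t)\beta(u')+t^2q_c(z).$$
This polynomial has two distinct roots close to $t=0$. With $s=\operatorname{sign}q_c(z)$, Step 1 shows that $f_c$ takes the signs $s,-s,s$ at three points of this line in $D$, all preceding $z$. Unless $f_c(z)$ has sign $s$, these four points form a zigzag in one of the two directions.

So the signs agree wherever $q_c\ne0$. Each zero of $q_c$ is a limit of points of both signs, and $f_c$ vanishes there by continuity. ∎

### 4.2. Analytic, rational, and polynomial objectives.

For analytic objectives, one twisted point affects all levels, and it is enough to exclude traps. The first paragraph of Step 1 above does not use homotopy. It shows that, for $n\geq3$, there are twisted points near every nondegenerate saddle point.

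THEOREM 4.2. *Let $f$ be real analytic on $\Omega$, with at least one twisted point and no trap.*

(a) *Near every point with $\nabla f\ne0$, the level set through that point lies in a quadric.*

(b) *If $f$ is rational, then $f=g(q_1/q_2)$ for quadratics $q_1,q_2$ and a univariate rational function $g$.*

(c) *If $f$ is a polynomial, then $f=g\circ q$ for a quadratic $q$ and a polynomial $g$. Moreover, $f$ is homotopical if and only if $g$ is monotone on $q(\Omega)$.*

*Proof.* (a) Where $\nabla f\ne0$, the analytic vector fields $(\partial_if)\partial_j-(\partial_jf)\partial_i$ span the tangent spaces of the level sets. A quadratic vanishes on the level set near such a point $x$ if and only if it vanishes at $x$ together with all its iterated derivatives along these fields.

This is a countable homogeneous linear system for the coefficients of the quadratic, with entries analytic in $x$. It has a nonzero solution exactly when all its maximal minors vanish. By Proposition A.2, they vanish on the nonempty open set of twisted points, and hence on $\Omega$.

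(b), (c) The function $f$ takes infinitely many values at twisted points. Apply Proposition A.2 at each of these values, and then Propositions A.3 and A.4. ∎

On the standard simplex $\Delta\subset\mathbb R^{n+1}$, every quadratic can be written as $x^\top Qx$. A zigzag in $\Delta$ can be moved into the relative interior by a slight contraction. Theorem 4.2 and Observation 2.4 therefore give the following result.

COROLLARY 4.3. *Let $n\ge3$, and let $f$ be a polynomial whose restriction to $\Delta$ has a nondegenerate saddle point in the relative interior. Every descent step in $\Delta$ is homotopical if and only if*
$$f(x)=g(x^\top Qx)\quad\text{on }\Delta$$
*for a symmetric matrix $Q$ and a polynomial $g$ that is increasing on $\{x^\top Qx:x\in\Delta\}$. If $f$ is not a polynomial in any quadratic on $\Delta$, then the failure of attraction in Observation 2.4 occurs on some segment in $\Delta$.*

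The bound on the dimension cannot be lowered.

*Example* 4.1 (a planar exception). Let $p(x_1,x_2)=(x_1+x_1^3)x_2$. For $t>0$,
$$\left(\frac1{t+t^3}\right)''=\frac{2+6t^2+12t^4}{(t+t^3)^3}>0,$$
so $p$ is quasiconcave on the positive quadrant. It is odd in each variable, and hence of type (c) in Theorem 3.2. Thus $p$ is homotopical and has a nondegenerate saddle point at the origin, although its nonzero level curves are irreducible quartics.

In contrast, $p(x_1,x_2)+x_3^2$ is not a polynomial in a quadratic, because its leading form is not a multiple of a square. By Theorem 4.2, it has traps in every ball around the origin.

## 5. Conclusions.

We characterized the continuous functions and the polynomials on $\mathbb R^n$ for which no descent step crosses a ridge. On convex domains of dimension at least three, we showed that one nondegenerate saddle point forces such an objective to be a Rayleigh functional on a band of levels. In the polynomial case, the objective must be a monotone function of a quadratic.

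These results concern all descent directions. On a fixed simplex, the Frank–Wolfe variants search only lines through a vertex or parallel to an edge. Requiring homotopy along those lines alone is a weaker condition, which we have not classified.

## Appendix A. Auxiliary results.

We use two standard facts.

(F1) A function on an open box that is a polynomial of degree at most $k$ in each coordinate separately is a polynomial. This follows by Lagrange interpolation in one coordinate after another.

(F2) A real quadratic $q$ of rank at least three is irreducible over $\mathbb C$. It divides every polynomial that vanishes on its real zero set near a zero with $\nabla q\ne0$.

The first proposition is the classical alternative discussed in section 1; cf. [3, 7, 10, 12].

PROPOSITION A.1. *Let $A,B\subset\mathbb R^N$ be nonempty open sets, invariant under multiplication by nonzero scalars, each the exterior of the other. Suppose that, for $C=A$ and for $C=B$,*
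$$u,v\in C\quad\Longrightarrow\quad[u,v]\subset C\ \text{ or }\ [u,-v]\subset C.\tag{A.1}$$

(a) *If there is no $C$-plane, then $C=K\cup-K$ for an open convex cone $K$ with $K\cap-K=\emptyset$.*

(b) *If there are an $A$-plane and a $B$-plane, then $A=\{q>0\}$ and $B=\{q<0\}$ for a quadratic form $q$ with at least two positive and two negative eigenvalues.*

*Proof.* Let $\Sigma=\mathbb R^N\setminus(A\cup B)$. This is the common boundary of $A$ and $B$, and it contains $0$. In this proof, planes are linear subspaces. A quadratic form $q$ on a subspace $V$ *describes* $V$ if $A\cap V=\{q>0\}$ and $B\cap V=\{q<0\}$.

*Step 1: statement* (a) *holds within every subspace $V$ that meets $C$ and contains no $C$-plane.* Fix $u_0\in C\cap V$ and put $K=\{u\in V:[u_0,u]\subset C\}$. The sets $K$ and $-K$ are relatively open, and they cover $C\cap V$ by (A.1). They are disjoint, since a common point would span a $C$-plane with $u_0$.

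So every connected subset of $C\cap V$ lies in one of them. In particular, $K$ is a cone. For $u,v\in K$, the segment $[u,-v]$ cannot lie in $C$. Hence $[u,v]\subset K$.

*Step 2: for $a\in A$ and $b\in B$ there are $t_-<0<t_+$ such that $a+tb$ lies in $A$ for $t_-<t<t_+$, in $\Sigma$ for $t=t_\pm$, and in $B$ otherwise.* For $s\ne t$, the segment from $a+sb$ to $-(a+tb)$ meets $B$. By (A.1), the set $\{t:a+tb\in A\}$ is thus an interval. It is open and bounded and contains $0$. The same holds for $\{s:b+sa\in B\}$.

So the $t>0$ with $a+tb\in\Sigma$ form an interval $[t_1,t_2]$. If $t_1<t_2$, a linear map close to the identity moves $a+t_1b$ into $B$ and $a+t_2b$ into $A$, while keeping $a$ in $A$ and $b$ in $B$. This contradicts the interval property for the images of $a,b$. For $t<0$, replace $b$ by $-b$.

*Step 3: if $V$ meets $A$ and $B$ but contains no $A$-plane and no $B$-plane, then a product of two independent linear forms describes $V$.* Write $A\cap V=K\cup-K$ and $B\cap V=K'\cup-K'$. Separate $K$ from $K'$ and from $-K'$ by linear forms $\ell_1,\ell_2$. The four cones then lie in the four different open wedges of these forms. Since the cones are open and convex, they equal the wedges as soon as their union is dense in $V$.

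Suppose instead that $\Sigma$ contains a nonempty relatively open set $O\subset V$. Take $a\in A\cap V$ and $b\in B\cap V$, with $t_+$ as in Step 2. Choose $x\in O$ and $\delta>0$ with $x+\delta b\in O$, and then $s>0$ with $a+sx\in A$ and $s\delta<t_+$. By Step 2, there is a $t\in(t_+,t_++s\delta)$ with $z=a+sx+tb\notin\Sigma$. We have
$$z-sx\in B,\qquad z-s(x+\delta b)\in A.$$
Whether $z\in A$ or $z\in B$, some plane in $V$ meets all of $A$, $B$, and $O$. But by Step 2 such a plane meets $\Sigma$ in just two lines, a contradiction.

*Step 4: if $E$ is an $A$-plane and $F$ a $B$-plane, some form describes $W=E\oplus F$.* Call a plane contained in $\Sigma\cap W$ a *ruling*. It meets $E$ and $F$ only in $0$, so it is the graph of an invertible map $M:E\to F$. Orient $E$ and $F$, and give the ruling the sign of $\det M$. We establish three properties.

(i) *Every nonzero $x\in\Sigma\cap W$ lies on a ruling of each sign.* Write $x=u+v$ with nonzero $u\in E$, $v\in F$, and extend these to bases $u,u'$ and $v,v'$. Put
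$$V_\theta=\operatorname{span}(u,\ v,\ u'\cos\theta+v'\sin\theta).$$
The $\theta$ for which $V_\theta$ contains an $A$-plane form an open set containing $0$. Those for which it contains a $B$-plane form an open set containing $\pm\pi/2$. These sets are disjoint, since two planes in a three-dimensional space share a line.

Hence Step 3 applies to $V_\theta$ for some $\theta\in(0,\pi/2)$ and for some $\theta\in(-\pi/2,0)$. Each gives a ruling through $x$ with $Mu=v$ and $Mu'\in v'\tan\theta+\mathbb Rv$. The two determinants have opposite signs.

(ii) *Rulings of opposite signs share a line.* The map $M_1^{-1}M_2$ has negative determinant, so it has an eigenvector $u$ with eigenvalue $\lambda>0$. Both $u+M_1u$ and $u+\lambda M_1u$ lie in $\Sigma$. Step 2 gives $\lambda=1$.

(iii) *Distinct rulings $R_1,R_2$ that share a line have opposite signs.* The three-dimensional space $V=R_1+R_2$ contains nonzero vectors $u\in E$ and $v\in F$. It contains no $A$-plane or $B$-plane, as such a plane would share a line with $R_1$. By Step 3, $\Sigma\cap V=R_1\cup R_2$.

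No ruling contains both points $u+t_\pm v$, so one lies on $R_1$ and the other on $R_2$. Thus $M_1^{-1}M_2$ has a negative eigenvalue. The shared line gives the eigenvalue $1$, so the determinant is negative.

For fixed $u\in E\setminus\{0\}$ and pairwise independent $v\in F$, the points $u+t_+v$ lie on different positive rulings. Choose three positive rulings. Vanishing on them imposes nine linear conditions on the ten coefficients of a form on $W$, so some $q\ne0$ vanishes on all three.

By (ii) and (iii), $q$ vanishes on three distinct lines of each negative ruling, and hence on the whole ruling. By (i), it vanishes on $\Sigma\cap W$. Therefore
$$q(u+tv)=q(v)(t-t_-)(t-t_+)$$
for all nonzero $u\in E$ and $v\in F$, where $t_\pm$ depend on $u,v$. In particular $q(u)=t_-t_+q(v)$. Since $q\ne0$, it has opposite strict signs on $E\setminus\{0\}$ and $F\setminus\{0\}$. By Step 2, $q$ or $-q$ describes $W$.

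*Step 5: proof of* (b). Fix $E,F$ as above and a nonzero $b\in F$. For $a\in A$, let $\pi(a)=-t_-t_+$, computed for the pair $a,b$. Suppose a form describes a subspace containing $b$ and is scaled to have value $-1$ at $b$. Then it equals $\pi$ on the part of $A$ in that subspace. By Step 4, $\pi$ is thus a quadratic form on every $A$-plane.

Let $a_0,a_1$ be a basis of $E$. Any two vectors close to $a_0$ and $a_1$ span an $A$-plane. Choose a basis of $\mathbb R^N$ consisting of vectors close to $a_1$, and a small box around $a_0$ in these coordinates. By (F1), $\pi$ agrees on the box with a polynomial $q$. Since $\pi(\lambda a)=\lambda^2\pi(a)$, this polynomial is a quadratic form.

Let $V$ be any three-dimensional subspace containing $a_0$ and $b$. If it contains an $A$-plane $E'$, then $V\subset E'\oplus F$. If it contains a $B$-plane $F'$, then $V\subset E\oplus F'$. Otherwise Step 3 applies. In each case some form describes $V$. After scaling, it agrees with $q$ near $a_0$, and hence on $V$.

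These subspaces cover $\mathbb R^N$, so $q$ describes $\mathbb R^N$. It is positive definite on $E$ and negative definite on $F$. ∎

PROPOSITION A.2. *Let $f\in C^2(\Omega)$ have no trap, and let $x$ be twisted. There is a quadratic $q$ of rank at least four, with $\nabla q(x)\ne0$, whose zero set coincides with $\{f=f(x)\}$ near $x$. It is unique up to a factor.*

*Proof.* Assume $x=0$ and $f(0)=0$. Choose orthogonal coordinates $(y,z)\in\mathbb R^{n-1}\times\mathbb R$ with the $z$-axis along $\nabla f(0)$. Near the origin, $f$ has the sign of $z-h(y)$, where $h\in C^2$, $h(0)=0$, $\nabla h(0)=0$, and $\nabla^2h(0)$ is indefinite.

Choose a small ball $D$ around $y=0$ and nonempty open sets $U,V$ of vectors such that
$$u^\top\nabla^2h(y)u>0>v^\top\nabla^2h(y)v\qquad(y\in D,\ u\in U,\ v\in V).$$
Shrinking $D$, we may assume $\|\nabla h\|<1$ on $D$. We may also assume that the sign rule holds, over $D$, on every line of slope at most one through a point of the graph of $h|_D$.

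*Step 1: $h$ is convex or concave on each chord of $D$.* Let $\varphi$ be its restriction to a chord, and suppose $\varphi'$ is not monotone. After reversing the chord if necessary, there are $r<s<t$ with
$$\varphi'(s)=\min_{[r,t]}\varphi'<\min\{\varphi'(r),\varphi'(t)\}.$$
Along the tangent line to the graph of $\varphi$ at $s$, the function $f$ is positive at $r$, nonnegative on $[r,s]$, and negative at $t$.

Increase the slope of this line by a small $\varepsilon>0$, keeping its point over $s$ fixed. Now $f$ is positive at $r$, negative just before $s$, positive just after $s$, and negative at $t$. As $\varepsilon\to0$, its minimum over $[r,s]$ tends to $0$, while its value at $t$ has a negative limit. This gives a trap, a contradiction.

*Step 2: planar sections.* Let $D'$ be a section of $D$ by an affine plane parallel to some $u\in U$ and $v\in V$. At each point of $D'$, the Hessian form of $h|_{D'}$ vanishes in exactly two directions $u+\sigma v$. One has $\sigma>0$, the other has $\sigma<0$, and both depend continuously on the point.

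Each is a limit of directions of positive curvature and of directions of negative curvature. By Step 1, $h$ is both convex and concave, hence affine, on the corresponding chord. The sign of $\sigma$ divides these chords into two families, and each point lies on exactly one chord of each family.

Fix $y^0\in D'$. Take three points on its chord of the second family, and the chords of the first family through them. Their lifts to the graph are three segments in a three-dimensional space, so a nonzero quadratic $\Phi$ vanishes on all of them. Every chord of the second family through a point near $y^0$ crosses the three chords at distinct points. Hence $\Phi$ vanishes on its lift, and so on the graph near $y^0$.

Put $w=y-y^0$ and $\zeta=z-h(y^0)-\nabla h(y^0)^\top w$. Write $\Phi=\zeta(\kappa+\beta(w)+\alpha\zeta)-\rho(w)$, with $\beta$ linear and $\deg\rho\le2$. Taylor expansion gives $\rho(w)=\frac\kappa2w^\top\nabla^2h(y^0)w$. If $\kappa=0$, the graph would locally lie in two planes, which its curvature excludes. After scaling, the graph satisfies
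$$\zeta\,(1+\beta(w)+\alpha\zeta)=\tfrac12\,w^\top\nabla^2h(y^0)\,w\tag{A.2}$$
near $y^0$. By the implicit function theorem, $h|_{D'}$ is analytic near $y^0$. As $y^0$ was arbitrary, it is analytic on $D'$. Thus (A.2) holds over all of $D'$.

*Step 3: gluing.* Fix $y^0\in D$. For $u\in U$, the numbers $\beta(u)$ and $\alpha$ in (A.2) are determined by $h$ on the chord $y^0+\tau u$, because $\zeta$ vanishes there to order exactly two in $\tau$. They are therefore functions of $u$ alone, independent of $v$.

Choose a basis of $\mathbb R^{n-1}$ in $V$, and an open box in $U$ with edges parallel to this basis. Along each coordinate direction of the box, $\alpha$ is constant and $\beta$ is affine. Hence $\alpha$ is constant on the box, and $\beta$ is linear by (F1) and homogeneity.

So a single equation (A.2) holds for all $y\in D$ such that $y-y^0$ lies in the open cone generated by the box. Taking $y^0=-\varepsilon u$, with $u$ in the box and $\varepsilon>0$ small, we cover a neighborhood of $y=0$.

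The resulting quadratic $q$ has rank $2+\operatorname{rank}\nabla^2h(y^0)\ge4$. If $\nabla q(0)=0$, then $q$ is homogeneous, and $q(y,h(y))=0$ forces $q(y,0)\equiv0$. Then $z$ divides $q$, contrary to its rank. Hence $\nabla q(0)\ne0$, and near the origin the zero set of $q$ is exactly the graph. Uniqueness follows from (F2). ∎

The next statement is of Bertini–Krull type [15]. For quadrics it has a short direct proof.

PROPOSITION A.3. *Let $f$ be a nonconstant real rational function. Suppose that for infinitely many $c\in\mathbb R$ there is a real quadratic $q_c$ of rank at least four such that $f=c$ on $\{q_c=0\}$ near some zero with $\nabla q_c\ne0$. Then $f=g(q_1/q_2)$, where $g$ is rational and $q_1,q_2$ are two of these quadratics. If $f$ is a polynomial, it is a polynomial in $q_1$.*

*Proof.* Homogenize with a variable $x_0$, and write $f=P/S$ with coprime forms of equal degree $d$. By (F2), $q_c$ divides $P-cS$. Since $P$ and $S$ are coprime, the $q_c$ are pairwise nonproportional, and none divides $S$.

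Fix one level $c_0$. The graded ring $R=\mathbb C[x_0,\dots,x_n]/(q_{c_0})$ is a normal Noetherian domain, since the rank is at least three [9, Exercise II.6.5]. Its units are the nonzero constants. In $R$ we have $P-cS=(c_0-c)S$, so every other $q_c$ divides the nonzero element $S$.

A nonzero element of a normal Noetherian domain has only finitely many divisors up to units, because they are determined by their valuations at the primes of height one. Hence infinitely many $q_c$ are proportional modulo $q_{c_0}$. They lie in the span of two of the forms, which we call $q_1,q_2$. Write them as $q_c=\beta_cq_1-\alpha_cq_2$, with real coefficients.

Choose $2d+1$ of these levels. There are real binary forms $G,H$ of degree $d$, not both zero, with $G(\alpha_c,\beta_c)=cH(\alpha_c,\beta_c)$ at each chosen level, since there are $2d+2$ unknown coefficients. The form
$$P\,H(q_1,q_2)-S\,G(q_1,q_2)$$
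has degree $3d$ and vanishes on $2d+1$ distinct irreducible complex quadrics. It is therefore zero. Since $q_1/q_2$ is nonconstant, $H(q_1,q_2)\neq0$, and $f=G(q_1,q_2)/H(q_1,q_2)$.

If $f$ is a polynomial, we may take $S=x_0^d$. Cancel the common factors of $G$ and $H$; their degree remains positive because $f$ is nonconstant. Then $H(q_1,q_2)$ is a product of members of the complex span of $q_1,q_2$, each coprime to $G(q_1,q_2)$. Each of them divides $x_0^d$, so it is a multiple of $x_0^2$. Thus the span is generated by $q_1$ and $x_0^2$. Setting $x_0=1$ shows that $f$ is a polynomial in $q_1$. ∎

PROPOSITION A.4. *Let $q$ be a quadratic of rank at least four, and let $g$ be a nonconstant polynomial. If $g\circ q$ is homotopical on $\Omega$, then $g$ is monotone on $q(\Omega)$.*

*Proof.* Otherwise $g$ has a strict local extremum at an interior point $\lambda$ of $q(\Omega)$. By symmetry, let it be a minimum. Put $Z=\{x\in\Omega:q(x)=\lambda\}$.

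Take distinct $u,v\in Z$. If $q$ is nonconstant on their line, both are strict local minimizers of $g\circ q$ on that line, with equal values. Together with two points just before and after $u$, they form a zigzag. Hence $q$ is constant on the line, and $Z$ is convex.

As $Z$ has empty interior, it lies in a hyperplane. The function $q-\lambda$ takes both signs on $\Omega$, so it has opposite signs on the two sides of this hyperplane. It therefore vanishes on the hyperplane's section of $\Omega$ and has an affine factor. This gives $\operatorname{rank}(q-\lambda)\le2$, and so $\operatorname{rank}q\le3$, a contradiction. ∎

## REFERENCES

[1] A. A. Ahmadi, A. Olshevsky, P. A. Parrilo, and J. N. Tsitsiklis, *NP-hardness of deciding convexity of quartic polynomials and related problems*, Math. Program., 137 (2013), pp. 453–476.

[2] D. P. Bertsekas, *Nonlinear Programming*, 2nd ed., Athena Scientific, Belmont, MA, 1999.

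[3] T. Bisztriczky, *Hypersurfaces of order two*, Trans. Amer. Math. Soc., 220 (1976), pp. 205–233.

[4] I. M. Bomze, F. Rinaldi, and S. Rota Bulò, *First-order methods for the impatient: Support identification in finite time with convergent Frank–Wolfe variants*, SIAM J. Optim., 29 (2019), pp. 2211–2226.

[5] I. M. Bomze, F. Rinaldi, and D. Zeffiro, *Active set complexity of the away-step Frank–Wolfe algorithm*, SIAM J. Optim., 30 (2020), pp. 2470–2500.

[6] F. Buekenhout, *Ensembles quadratiques des espaces projectifs*, Math. Z., 110 (1969), pp. 306–318.

[7] J. de Groot and H. de Vries, *Convex sets in projective space*, Compositio Math., 13 (1956–1958), pp. 113–118.

[8] R. J. Duffin, *A minimax theory for overdamped networks*, J. Rational Mech. Anal., 4 (1955), pp. 221–233.

[9] R. Hartshorne, *Algebraic Geometry*, Springer, New York, 1977.

[10] H. Kneser, *Eine Erweiterung des Begriffes "konvexer Körper"*, Math. Ann., 82 (1921), pp. 287–296.

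[11] A. Marchaud, *Les surfaces du second ordre en géométrie finie*, J. Math. Pures Appl., 15 (1936), pp. 293–300.

[12] A. Marchaud, *Sur les ensembles linéairement connexes*, Ann. Mat. Pura Appl. (4), 56 (1961), pp. 131–157.

[13] K. Nomizu and T. Sasaki, *Affine Differential Geometry*, Cambridge University Press, Cambridge, 1994.

[14] F. Rinaldi and D. Zeffiro, *Avoiding bad steps in Frank–Wolfe variants*, Comput. Optim. Appl., 84 (2023), pp. 225–264.

[15] A. Schinzel, *Polynomials with Special Regard to Reducibility*, Cambridge University Press, Cambridge, 2000.
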